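\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}
\title{Tight Optimality Gaps of Skip-Extended Generation for Heterogeneous DAG Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-pass neural scheduler for directed acyclic graphs (DAGs) outputs static task-pool scores, which a generation map turns into a schedule. Zhou et al.\ added a skip action to this map. They proved that, with a strictly decreasing skip score, greedy decoding can reach an optimum and sampling finds one with positive probability. We determine how these guarantees depend on the skip rule. The greedy gap vanishes if each skip score exceeds all those at least three decisions later, and this condition is necessary apart from a few boundary indices. For every non-increasing rule, the worst-case ratio of the best reachable makespan to the optimum is $\Theta(b)$, where $b$ is the length of the longest run of equal skip scores. The constants do not depend on the numbers of tasks, pools or resources. For $n$ tasks, a constant rule has ratio $n/3+O(1)$, as does the best list schedule on one pool. If the skip score falls by $g\ge1$ per decision, the best probability of sampling an optimum is $\exp(-\Theta(n\ee^{-3g/2}))$ in the worst case.
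\end{abstract}

\section{Introduction}
Query plans and computation graphs consist of dependent tasks that share resource pools of different sizes and speeds. A single-pass learned scheduler~\cite{jeon} evaluates its network once and hands the resulting scores to a generation map. No amount of training can produce a schedule that this map cannot reach.

The usual map is list scheduling, which never waits while some task can start. Zhou, Zou, Zhou, Sun and Wen~\cite{wecan} extend it by a skip action whose score $\sigma_k$ depends on the decision index $k$. Their Theorem~1 concerns a strictly decreasing three-parameter rule. It states that a rollout on $n$ tasks takes at most $2n$ decisions, that sampling gives positive probability to every schedule of a serial generation scheme and hence to an optimum, and that suitable scores make greedy decoding optimal. Without skipping, the last two properties fail on an eight-task instance, where the loss is a factor $5/4$.

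These guarantees are qualitative. They do not say which other rules are free of gaps, or how large the positive probability can be made. Nor do they say what is lost when consecutive skip scores coincide, as happens when a slowly decreasing rule is rounded. We answer these questions for the same decoding algorithm in Theorem~\ref{thm:main}, which makes three contributions.

(1) A characterization of gap-free skip rules.
It suffices that $\sigma_k>\sigma_j$ whenever $j\ge k+3$. Apart from boundary indices, every one of these inequalities is necessary. Monotonicity is not required, and a fixed gap-free rule needs exactly $2n/3+O(1)$ distinct values.

(2) A tight ratio for every non-increasing rule.
If the longest run of equal skip scores has length $b$, the worst-case ratio is $\Theta(b)$. It is $b/6+O(\log n)$ when no two tasks can finish simultaneously. Rules with $L$ constant pieces have optimal ratio $\Theta(n/L)$, even if they are chosen separately for each instance. For list scheduling on one pool, we determine the ratio as $n/3$ up to an additive $5/3$.

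(3) A sharp threshold for sampling.
We bound the best probability of sampling an optimum from both sides, with exponents that agree up to a constant. For the rule of~\cite{wecan}, this probability passes from $0$ to $1$ when the decay parameter $\gamma$ crosses $\frac43 n\ln n$. For bounded $\gamma$, the expected makespan can be $\Omega(n)$ times the optimum for all scores.

As in~\cite{wecan}, the positive results concern what scores can express. The scores are built from an optimal schedule, and we do not claim that they can be computed efficiently.

\subsection{Related Work}
The closest work is~\cite{wecan}, which also gives an example where a constant skip score misses the optimum. Our Proposition~\ref{pro:realize} generalizes its device of ordering scores by dispatch time. It is classical that active schedules contain an optimum while non-delay schedules need not~\cite{sprecher,kolisch}. Proposition~\ref{pro:three} applies the underlying left-shift argument to decision indices.

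Garey and Graham~\cite{garey} bound the ratio between arbitrary lists under resource constraints. Perotin, Sun and Raghavan~\cite{perotin} and Das and Sun~\cite{das} show that never waiting can cost a factor $\Omega(n)$, because long narrow tasks block short wide ones. Our ladder instance is this known construction, so the lower bound for list scheduling is not new. We add the matching upper bound and the analysis of ladders under skip rules.

Grouping tasks that cross a common time point is the basis of the logarithmic guarantees in~\cite{augustine,demirci,perotin,das}. We use a dyadic grouping of this kind in the Appendix. To avoid a logarithmic term in the $O(b)$ bound, we keep long tasks running while shorter ones are rearranged. Jansen and Ohnesorge~\cite{jansen} likewise let jobs run through pauses of a reference schedule, in a model without skip rules.

\subsection{Organization}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:struct} studies which rollouts static scores can produce and gives the hard instances. Section~\ref{sec:main} constructs rollouts with ratio $O(b)$ and proves the main theorem. The Appendix establishes the leading constant $1/6$.

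\section{Preliminaries}\label{sec:pre}
\subsection{Heterogeneous Scheduling Problem}
An instance consists of a DAG $(V,E)$ with $|V|=n$ and a finite set of pools. Task $v$ has a base time $t(v)>0$ and a nonnegative demand vector. Each pool has a capacity vector. If $K_{acc}(v,c)>0$, task $v$ may run on pool $c$, without interruption, for time $t(v)/K_{acc}(v,c)$. A schedule assigns pools and start times so that each task starts after its predecessors finish and no capacity is ever exceeded. We assume that a schedule exists and write $f^\star$ for the minimum makespan.

\subsection{Skip-Extended Rollouts}
A \emph{rollout} starts with the clock at $0$. An unstarted task is \emph{ready} when its predecessors have finished. It is \emph{eligible} on a compatible pool if it is ready and fits in the free capacity there. Each decision is of one of two kinds.
\begin{itemize}
\item A \emph{dispatch} starts an eligible task on a pool.
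\item A \emph{skip} moves the clock to the next completion time and finishes all tasks ending then. It is available only when some task is running.
\end{itemize}
A dispatch is \emph{forced} if nothing is running just before it. A \emph{batch} is a maximal sequence of consecutive dispatches, and a \emph{waiting period} is the time interval passed by one skip. After the last dispatch we let the rollout skip until all tasks finish. There are at most $2n$ decisions in total.

A \emph{skip rule} is a sequence $\sigma\in\mathbb R^{2n}$. At decision $k$ the skip has score $\sigma_k$, while each task-pool pair has a score independent of $k$. \textsc{Greedy} mode takes the available action of largest score, breaking ties by a fixed order on actions. \textsc{Sampling} mode draws an available action with probability proportional to its \emph{weight}, the exponential of its score. Algorithm~2 of~\cite{wecan} is the case
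\begin{equation}\label{eq:rule}
\sigma_k=\ln\bigl(\alpha\,\ee^{-\gamma(k-1)/(2n)}+\beta\bigr),\qquad \alpha,\beta,\gamma>0.
\end{equation}

\subsection{From Skip Rules to Optimality Ratios}
\begin{definition}
The ratio $R(\sigma)$ is the supremum, over $n$-task instances, of the smallest makespan attainable in \textsc{Greedy} mode divided by $f^\star$. The probability $P(\sigma)$ is the infimum over $n$-task instances of the supremum over scores of the probability that \textsc{Sampling} mode returns an optimum. A \emph{plateau} is a maximal interval of indices on which $\sigma$ is constant.
\end{definition}

An instance is \emph{tie-free} if no rollout finishes two tasks at the same time. Almost every choice of base times is tie-free. Indeed, a completion time is the total duration of a sequence of tasks run back to back from time $0$. If $u\ne v$ finish together, then $v$ occurs in its own sequence but not in that of $u$. This gives one of finitely many nontrivial linear equations in the base times.

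\section{Rollout Structure and Optimality Gaps}\label{sec:struct}
In this section we reduce the choice of scores to a condition on rollouts, and then analyze list scheduling and two families of instances. When the pool of a task has been specified, ``eligible'' refers to that pool.

\subsection{Realizable Rollouts}
\begin{proposition}[Realization by static scores]\label{pro:realize}
Fix a rollout and its pool assignment. Suppose that $\sigma_k>\sigma_j$ whenever decision $k$ is a skip, decision $j$ is an unforced dispatch, and some task eligible at $k$ is dispatched at an index at most $j$. Then some scores make \textsc{Greedy} mode follow this rollout.
\end{proposition}
\begin{proof}
Let $v_1,\dots,v_n$ be the dispatch order. Let $U_i$ be the least $\sigma_k$ over skips $k$ at which one of $v_1,\dots,v_i$ is eligible, or $1+\max\sigma$ if there is no such skip. Give $v_i$ the score $U_i-i\varepsilon$ on its pool. Give all other pairs a score below these numbers and below $\min\sigma$.

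The scores of $v_1,\dots,v_n$ decrease strictly, so the next task always beats the other dispatches. If $v_i$ is dispatched unforced at index $j$, then $U_i>\sigma_j$, and $v_i$ also beats the skip for small $\varepsilon>0$. At a skip $k$, every eligible $v_i$ has score below $U_i\le\sigma_k$.
\end{proof}

\begin{proposition}[Three-decision separation]\label{pro:three}
Every instance has an optimal rollout with the following property. If $v$ is eligible at a skip $k$, then a dispatch and a subsequent skip occur between decision $k$ and the batch of $v$. In particular, that batch begins at an index at least $k+3$.
\end{proposition}
\begin{proof}
By compactness, some optimal schedule minimizes the sum of start times. Each positive start time in it is a completion time, since otherwise the task could start slightly earlier. The schedule is therefore produced by a rollout.

Suppose $v$ is eligible at skip $k$ and at all later skips before its batch. Then $v$ fits throughout the corresponding waiting periods. It could start at the time of decision $k$ with all other tasks unchanged, contradicting minimality. So $v$ is ineligible at one of the later skips, and only a dispatch can destroy eligibility.
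\end{proof}

\subsection{Optimality Gap of the Best List}
For the upper bounds, fix an optimal \emph{reference schedule} and scale time so that $f^\star=1$. Every task will be sent to its reference pool. Let $I_v=(s_v,e_v]$ be the reference interval of $v$, and let $p_v=e_v-s_v$. We say that $v$ \emph{contains} $\theta$ if $\theta\in I_v$. Two facts are used throughout. A predecessor $u$ of $v$ has $e_u\le s_v$, and tasks containing a common point fit in the pools together.

A set $A\subseteq V$ is \emph{admissible} in a state if it includes all started tasks and is closed under predecessors. To \emph{list-schedule} $A$ is to dispatch an eligible task of $A$ with smallest $s_v$ whenever one exists, and otherwise to skip, until $A$ is finished. Ties are broken in a fixed order. This is well defined, because some unstarted task of $A$ is eligible whenever nothing runs and $A$ is unfinished.

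\begin{proposition}[One third per task]\label{pro:third}
Suppose the reference intervals of the $m$ unfinished tasks of an admissible set $A$ lie in an interval of length $\delta$. Then list scheduling finishes $A$ within time $(m+5)\delta/3$.
\end{proposition}
\begin{proof}
Let $J_1,\dots,J_d$ be the waiting periods. Call $J_i$ a \emph{restart} if it is immediately preceded by a batch that begins with nothing running.

(a) Restarts have total length at most $\delta$.
At such a batch, let $u$ be an unfinished task of $A$ with smallest $e_u$. The unfinished tasks of $A$ with $s_v<e_u$ are ready, contain $e_u$ and come first in the list. They are all dispatched, so the restart has length at most $p_u$. The task $u'$ chosen at any later restart has $s_{u'}\ge e_u$. Thus the chosen reference intervals are disjoint.

(b) Grouping the other periods.
Put $x_i=0$ for restarts and $x_i=|J_i|/\delta$ otherwise. For $i\le d-2$ we find one, two or three consecutive periods, beginning with $J_i$, whose $x$-sum is at most one third of the number of tasks finishing at their ends. Each period ends with at least one completion.

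Suppose $J_{i+2}$ is a restart. Either $J_{i+1}$ is also one, or a task runs through $J_i$ and $J_{i+1}$. In both cases $x_i+x_{i+1}+x_{i+2}\le1$.

Otherwise a task $v$ runs through $J_{i+1}$ and $J_{i+2}$. If $v$ also runs in $J_i$, the same inequality holds. If not, $v$ was ineligible during $J_i$ and starts at its end. Hence $v$ and the tasks running in $J_i$ contain no common point. Two of them then have disjoint reference intervals, of total length at most $\delta$. There are three cases.
\begin{itemize}
\item One of the two is $v$. Then $x_i+x_{i+1}+x_{i+2}\le1$.
\item Both finish at the end of $J_i$. Then $x_i\le1/2$, with two completions.
\item Both run in $J_i$ and one continues. Then $2x_i+x_{i+1}\le1$, so $x_i\le1/3$ or $x_i+x_{i+1}\le2/3$.
\end{itemize}
Form such groups from left to right. At most two periods remain, and their $x$-sum is at most $1$, as above. If any remain, they end with at least one completion. Therefore $\sum_i x_i\le(m+2)/3$, and (a) completes the proof.
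\end{proof}

\subsection{Counterexample Instances}
The following instances have one pool and one resource. Placing instances \emph{in series} means that all tasks of each precede all tasks of the next. We pad an instance to exactly $n$ tasks by appending a chain of very short tasks in series.

\begin{proposition}[Traps]\label{pro:trap}
Let $j\ge6$ and $2\le k\le j-3$. There is an instance with $\lceil j/2\rceil+2$ tasks, a unique optimal schedule, and a task $v$ with the following property. In every optimal rollout, decision $k$ is a skip at which $v$ is eligible, and decision $j$ is an unforced dispatch of $v$.
\end{proposition}
\begin{proof}
Write $j=2d+m+1$ with $m\in\{1,2\}$ and $d\ge2$. Write $k=2i+m'$ with $1\le i<d$ and $0\le m'\le m$. The $d+m+2$ tasks are:
\begin{itemize}
\item a chain $q_1\to\dots\to q_d$ of unit tasks;
\item $m'$ background tasks of length $d+1$ without predecessors, and $m-m'$ background tasks of length $d+1-i$ that follow $q_i$;
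\item a task $z$ of length $d$ that follows $q_d$ and all background tasks;
\item an isolated task $v$ of length $d+1$.
\end{itemize}
The capacity is $7$. Tasks $v$ and $q_d$ have demand $4$, and all others have demand $1$.

Background tasks cannot finish before $d+1$, so $f^\star\ge2d+1$. To attain this value, they must finish at $d+1$, when $z$ starts. Both $q_d$ and $v$ must start by time $d$, and they cannot overlap. Since $v$ has length $d+1$, it follows $q_d$. Thus the chain runs without delay and $v$ starts at time $d$. This schedule is feasible.

The skip during $q_i$ has index $2i+m'=k$, and at most $3$ units are then in use. The dispatch of $v$ has index $2d+m+1=j$, and a background task is then running.
\end{proof}

A \emph{ladder of order $r$} has $3r-2$ tasks and capacity $r+1$. Its long tasks $l_1,\dots,l_r$ have demand $1$ and length in $[1,1+\varepsilon]$. Its other tasks have length at most $\varepsilon$ and form a chain
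\[
h_1\to w_1\to h_2\to\dots\to h_{r-1}\to w_{r-1}.
\]
Each $h_i$ has demand $1$. Each wide task $w_i$ has demand $r+1$ and precedes $l_{i+1}$. Running the chain first gives $f^\star\le1+2r\varepsilon$. We choose lengths so that the whole instance is tie-free, and let $\varepsilon\to0$.

The \emph{arrival} of $l_i$ is the instant at which it becomes ready. At an arrival the pool is empty and no wide task is ready. So all ready long tasks stay eligible until they start or the clock moves.

\begin{proposition}[Ladders under slowly varying rules]\label{pro:ladder}
Let $\Lambda$ be the time spent on a ladder of order $r$, possibly one of several parts in series. For all scores:
\begin{enumerate}
\item In \textsc{Greedy} mode, if $\sigma$ is constant on the decisions spent on the ladder, then $\Lambda\ge r$. The same holds if skips are allowed only when no task is eligible.
\item In \textsc{Sampling} mode, if the values of $\sigma$ on these decisions differ by at most $1$, then $\mathbb E\Lambda\ge r/47$.
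\end{enumerate}
\end{proposition}
\begin{proof}
(1) Call a task eager if it beats the skip; under the restriction on skips, all tasks are eager. An eager long task starts at its arrival. Suppose two long tasks overlap, and let $l_i$ be the one dispatched later. Its dispatch is unforced, so it is eager and starts at its arrival. The other task was dispatched earlier at the same instant. It therefore beats $l_i$ and is eager too. But then it started at its own, earlier arrival, a contradiction.

(2) The indices of these decisions are deterministic, since the instance is tie-free. Normalize weights so that the skip weight lies in $[1,\ee]$. Call $l_i$ heavy if the ready long tasks have total weight above $1/12$ at its arrival, and light otherwise.

At a heavy arrival, some long task starts with conditional probability at least $1/(1+12\ee)>1/34$. Long tasks started at different arrivals are separated by a wide task. So the expected number of heavy tasks is at most $34\,\mathbb E\Lambda$.

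The ready light tasks always have total weight at most $1/12$, since they were all ready at the latest light arrival. Whenever the skip is available, it is thus at least $12$ times as likely as a light dispatch. There are fewer than $3r$ skips, so at most $r/4$ light tasks are dispatched unforced in expectation. Finally, long tasks with forced dispatches do not overlap, so there are at most $\Lambda$ of them. Altogether $r\le35\,\mathbb E\Lambda+r/4$.
\end{proof}

\section{Tight Guarantees for Skip-Extended Scheduling}\label{sec:main}
\subsection{Overview: Filling the Plateaus}
A task that loses to the skip keeps losing until the plateau ends. To hold back a harmful task, we must therefore spend the rest of the plateau on other decisions. Skips alone may wait for a very long task. Filling the plateau with additional short tasks avoids this, but these may block older tasks.

We show that one can fill a plateau and still start half of a chosen set of older tasks. Repeating this at several frequencies leaves only $O(b/a^2)$ tasks that are $a$ rounds late. Long tasks are postponed so that they block only tasks that are correspondingly late. The resulting delays are summable.

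\subsection{Plateau-Aware Rollout Construction}
In this subsection $\sigma$ is non-increasing and its plateaus have length at most $b$.

\smallskip\noindent\textbf{Windows and indices.}
Put $\theta_i=0$ for $i\le0$. For $i=1,2,\dots$, consider the tasks with $s_v\ge\theta_{i-1}$. If there are more than $b$, let $Y_i$ consist of $b$ of them with smallest $e_v$, and let $\theta_i=\max_{v\in Y_i}e_v$. Otherwise let $Y_i$ consist of all of them, put $N=i$ and stop. Put $\theta_i=1$ for $i\ge N$.

A task in $Y_i$ gets the index $\mu(v)=i$. Every other task contains some $\theta_i$: if $\theta_{i-1}\le s_v<\theta_i$, it was not chosen for $Y_i$, so $e_v\ge\theta_i$. Let $\lo(v)$ and $\hi(v)$ be the least and greatest $i\le N$ with $\theta_i\in I_v$. With $D=17b$, put
\begin{equation}\label{eq:mu}
\mu(v)=\min\Bigl\{\Bigl\lfloor\frac{\lo(v)+\hi(v)}2\Bigr\rfloor,\ \lo(v)+D\Bigr\}.
\end{equation}
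Such a task has $I_v\subseteq[\theta_{\lo(v)-1},\theta_{\hi(v)+1}]$. All tasks satisfy
\begin{equation}\label{eq:index}
\theta_{\mu(v)-D-1}\le s_v<\theta_{\mu(v)},\qquad e_v\ge\theta_{\mu(v)-1}.
\end{equation}
Hence a predecessor $u$ of $v$ has $\mu(u)\le\mu(v)$. The lexicographic order of $(\mu(v),e_v)$ is thus topological, and $V_i=\{v:\mu(v)\le i\}$ is closed under predecessors.

\smallskip\noindent\textbf{Fresh states and halving.}
A state is \emph{fresh} if no skip has occurred since the last completed plateau, or since the beginning if there is none. From a fresh state, $\textsc{Advance}(A)$ list-schedules $A$ and stops at the last fresh state preceding its last dispatch. It does nothing if all of $A$ has started.

Suppose $B\le b$ decisions then remain in the current plateau. Continuing to list-schedule $A$ would start all its remaining tasks within these $B$ decisions, because the state after them is fresh. In particular, at most $b$ tasks of $A$ are unstarted. We write $S$ for the current set of started tasks.

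\begin{proposition}[Halving]\label{pro:halve}
Suppose $\textsc{Advance}(A)$ has just been performed with $A\subseteq V_i$ and $|V_i\setminus A|\ge b$. Let $X'=A\setminus S$ be nonempty. One can list-schedule an admissible subset of $V_i$ up to a fresh state in which at least half of $X'$ has started. The clock is then at most the time of the last dispatch in list scheduling some admissible subset of $V_i$ from the present state.
\end{proposition}
\begin{proof}
Let $y_1,y_2,\dots$ be the tasks of $V_i\setminus A$ in the order in which list scheduling $V_i$ would dispatch them. For $0\le j\le b$, the set $A\cup\{y_1,\dots,y_j\}$ is admissible. Let $\omega_j$ be the run that list-schedules it. Both $\omega_{j-1}$ and $\omega_j$ agree with the run on $V_i$ until that run dispatches $y_j$.

Let $F$ be the latest dispatch time in any of $\omega_0,\dots,\omega_b$. Choose the least $j$ such that $\omega_j$ has at least $B$ decisions after which the clock is at most $F$. It exists because $\omega_b$ has at least $b$ dispatches. Follow $\omega_j$ until just before its first skip beyond the $B$th decision, or to its end if there is none. The resulting state is fresh and its clock is at most $F$.

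Let $a$ tasks of $X'$ have started. If $j=0$, then $a=|X'|$. So assume $j\ge1$ and $a<|X'|$. The next skip of $\omega_j$ then precedes its last dispatch. The decisions up to and including this skip number at least $B+1$, and all leave the clock at most $F$.

From them discard the dispatches of $y_j$ and of tasks in $X'$, and the skips at which only such tasks finish. At most $2a+2$ decisions are discarded. Each remaining decision starts or finishes a task of $S\cup\{y_1,\dots,y_{j-1}\}$, where $S$ refers to the initial state. It has a distinct counterpart in $\omega_{j-1}$ at the same time. The run $\omega_{j-1}$ also dispatches all of $X'$ by time $F$. Minimality of $j$ gives
\[
(B+1)-(2a+2)+|X'|\le B-1,
\]
that is, $|X'|\le2a$.
\end{proof}

Let $\nu(t)$ be the exponent of $2$ in the integer $t$, and put $k_{2t-1}=2\nu(t)$ and $k_{2t}=2\nu(t)+1$. Algorithm~\ref{alg} gives the construction. Round $i$ begins with $S\subseteq V_{i-1}$, so $Y_i$ supplies the $b$ tasks required by Proposition~\ref{pro:halve}.

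\begin{algorithm}[tb]
\caption{Plateau-aware rollout}\label{alg}
\begin{algorithmic}[1]
\FOR{round $i=1,\dots,N-1$}
\STATE Let $X$ be the first $\lfloor b/2^{k_i}\rfloor$ unstarted tasks of $V_{i-1}$ in the order of $(\mu(v),e_v)$, or all of them if there are fewer.
\STATE $\textsc{Advance}(S\cup X)$.
\STATE If $X\not\subseteq S$, apply Proposition~\ref{pro:halve}.
\STATE $\textsc{Advance}(V_i)$.
\ENDFOR
\STATE Round $N$: list-schedule $V$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Few tasks are late]\label{pro:late}
For $a\ge1$, at most $256b/a^2$ tasks of $V_{i-a}$ are unstarted when round $i$ begins. In particular, every task unstarted at that moment has $i-\mu(v)<D$.
\end{proposition}
\begin{proof}
Let $m=i-a$; we may assume $m\ge1$. After round $m$, at most $b$ tasks of $V_m$ are unstarted. If at most $b/2^{k_j}$ are unstarted when a later round $j<N$ begins, they all belong to $X$. At most $b/2^{k_j+1}$ remain after that round.

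Each of the values $2h$ and $2h+1$ occurs among any $2^{h+2}$ consecutive terms of $(k_j)$. So any $8(2^h-1)$ consecutive terms contain $0,1,\dots,2h-1$ as a subsequence. Take the largest $h\ge0$ with $8(2^h-1)\le a-1$. After rounds $m+1,\dots,i-1$, at most $b/4^h$ tasks of $V_m$ are unstarted, and $a<16\cdot2^h$. The last claim follows from $256b/D^2<1$.
\end{proof}

\smallskip\noindent\textbf{Time spent in a round.}
Let $Q_i$ consist of the tasks $u\in V_i$ that are unstarted when round $i$ begins and have $e_u<\theta_i$. For $u\in Q_i$ with \emph{lag} $a=i-\mu(u)$, put
\[
\Delta_i(u)=\theta_{i+2a+2}-\theta_{i-2a-2},\qquad \Delta_i=\sum_{u\in Q_i}\Delta_i(u).
\]
Let $T_i$ be the clock when round $i$ begins. Let $H_i$ be the maximum of $T_i$ and the actual completion times of the tasks with $e_v<\theta_i$ started in earlier rounds.

\begin{proposition}[Time to the last dispatch]\label{pro:time}
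From a state of round $i$ with clock $T$, list scheduling an admissible $A\subseteq V_i$ makes all its dispatches by time $\max\{T,H_i\}+2\Delta_i$.
\end{proposition}
\begin{proof}
(a) Lengths.
Let $u\in Q_i$ have lag $a$. If $u\in Y_{i-a}$, then $s_u\ge\theta_{i-a-1}$. Otherwise $\hi(u)\le i-1$, so \eqref{eq:mu} gives $\lo(u)\ge i-2a+1$ and $s_u\ge\theta_{i-2a}$. In both cases $p_u\le\Delta_i(u)$.

Next let $v\in V_i$ satisfy $s_v\ge e_u$. By \eqref{eq:index}, $s_v\ge\theta_{i-a-1}$. If $v$ lies in some $Y_j$, then $e_v\le\theta_i$. Otherwise $\lo(v)\ge i-a$, so $\mu(v)-\lo(v)\le a<D$. The minimum in \eqref{eq:mu} is then its first term. This gives $\hi(v)\le i+a+1$ and $e_v\le\theta_{i+a+2}$. Hence $p_v\le\Delta_i(u)$ as well.

(b) Waiting.
After $M=\max\{T,H_i\}$, every running task contains $\theta_i$ or lies in $Q_i$. By (a), tasks of $Q_i$ run for total time at most $\Delta_i$. Let $J$ be a maximal interval between $M$ and the last dispatch in which none of them runs.

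The tasks running in $J$ contain $\theta_i$. So every ready task of $A$ containing $\theta_i$ has been dispatched before the first skip of $J$. Moreover, these running tasks precede no task of $V_i$, so their completions make no task of $A$ ready. Consequently no dispatch occurs inside $J$, and $J$ ends with the dispatch of some $u\in Q_i$ that was ready throughout.

At the last skip of $J$ this $u$ did not fit. Some running task $v$ therefore does not contain $e_u$. As $e_v\ge\theta_i>e_u$, we have $s_v\ge e_u$. Since $v$ ran throughout $J$, (a) gives $|J|\le\Delta_i(u)$. Different intervals $J$ end with different tasks $u$, so their total length is at most $\Delta_i$.
\end{proof}

\begin{proposition}[Linear bound]\label{pro:linear}
Some scores make \textsc{Greedy} mode follow Algorithm~\ref{alg}, and the resulting makespan is $O(b)$.
\end{proposition}
\begin{proof}
(a) Realization.
The set being list-scheduled changes only at fresh states. It is therefore fixed from any skip to the end of that plateau. A task eligible at the skip is outside this set and is dispatched in a later plateau. Proposition~\ref{pro:realize} applies.

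(b) Makespan.
Let $T_{N+1}$ be the time of the last dispatch of round $N$, or $T_N$ if there is none. Applying Proposition~\ref{pro:time} to the at most three operations of a round gives $T_{i+1}\le H_i+6\Delta_i$.

A task started in round $j-1$ starts by time $T_j$. By Proposition~\ref{pro:late} and \eqref{eq:index}, it has $s_v\ge\theta_{j-2D-1}$. Hence
\[
H_i\le T_j+(\theta_i-\theta_j)+(\theta_j-\theta_{j-2D-1})
\]
for some $1\le j\le i$. Induction from $T_1=0$ yields
\[
T_{i+1}\le\theta_i+\sum_{j=1}^i\bigl(\theta_j-\theta_{j-2D-1}+6\Delta_j\bigr).
\]
Since $\sum_{j\in\mathbb Z}(\theta_{j+r}-\theta_j)=r$ and every $p_v\le1$, the makespan is at most $2D+3+6\sum_j\Delta_j$.

The tasks of $Q_j$ with lag $0$ lie in $Y_j$, so there are at most $b$. At most $256b/4^h$ have lag in $[2^h,2^{h+1})$, and for these $2a+2\le2^{h+2}$. Therefore
\[
\sum_j\Delta_j\le4b+\sum_{h\ge0}\frac{256b}{4^h}\,2^{h+3}=O(b).\qedhere
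\]
\end{proof}

\subsection{Guarantees for Greedy and Sampling Modes}
\begin{theorem}\label{thm:main}
Let $\sigma$ be a skip rule for $n$ tasks.
\begin{enumerate}
\item $R(\sigma)=1$ if $\sigma_k>\sigma_j$ for all $2\le k\le j-3$ with $6\le j\le2n-2$. If one of these inequalities with $j\le2n-4$ fails, then $R(\sigma)>1$.
\item If $\sigma$ is non-increasing with $L$ plateaus, the longest of length $b$, then
\[
\lfloor(b+3)/6\rfloor\le R(\sigma)\le Cb
\]
for an absolute constant $C$. Over tie-free instances, the ratio lies between $\lfloor(b+3)/6\rfloor$ and $b/6+4\lceil\log_2L\rceil+7$.
\item Let $1\le L\le n$. If any rule with at most $L$ plateaus may be chosen for each instance together with the scores, the worst-case ratio is $\Theta(n/L)$.
\item A constant rule has $\lceil n/3\rceil\le R(\sigma)\le(n+5)/3$. The same bounds hold on single-pool instances if skips are allowed only when no task is eligible.
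\item If $\sigma_k-\sigma_{k+1}\ge g\ge1$ for all $k$, then
\[
P(\sigma)\ge\exp(-4n\,\ee^{-3g/2}).
\]
If $\sigma_k-\sigma_{k+1}\le g$ for all $k$, with $g\ge0$, then
\[
P(\sigma)\le\exp(-\lfloor n/5\rfloor\,\ee^{-3g/2}).
\]
\item If $\sum_k|\sigma_k-\sigma_{k+1}|\le\Gamma$, then on some instance \textsc{Sampling} mode has expected makespan at least $nf^\star/(800(1+\Gamma))$ for all scores.
\end{enumerate}
All negative statements hold with one pool and one resource.
\end{theorem}
\begin{proof}
(1) Gap-free rules.
Take the rollout of Proposition~\ref{pro:three} and a pair $(k,j)$ as in Proposition~\ref{pro:realize}. Then $k\ge2$ and $j\ge k+3$. An unforced dispatch is preceded by at most $n-1$ dispatches and $n-2$ skips, so $j\le2n-2$. If $j=5$, the first four decisions are dispatch, skip, dispatch, skip, and the fifth would be forced. Thus $j\ge6$, and Proposition~\ref{pro:realize} applies.

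Conversely, for $j\le2n-4$ the trap for $(k,j)$ has at most $n$ tasks. Optimality requires the skip to beat $v$ at index $k$ and lose to $v$ at index $j$. With fixed tie-breaking this forces $\sigma_k>\sigma_j$.

(2) Non-increasing rules.
The upper bounds are Propositions~\ref{pro:linear} and~\ref{pro:sixth}. For the lower bound, let a longest plateau begin at index $k$, and assume $r=\lfloor(b+3)/6\rfloor\ge1$. Put a chain of $\lfloor k/2\rfloor$ very short tasks in series before a ladder of order $r$. The chain takes $k-1$ or $k$ decisions, and the ladder takes $6r-4\le b-1$. So the ladder lies within the plateau, and there are at most $n$ tasks. Apply Proposition~\ref{pro:ladder}.

(3) Instance-dependent rules.
For the upper bound use (2) with $b=\lceil2n/L\rceil$. For the lower bound, note that for $M\le n$ we can place $M$ ladders of order
\begin{equation}\label{eq:r}
r=\lfloor(n/M+2)/3\rfloor\ge n/(4M)
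\end{equation}
in series, with $f^\star\to M$ as $\varepsilon\to0$. Take $M=2L$. The rule changes value fewer than $L$ times, so it is constant on at least half of the ladders. The ratio is at least $r/2\ge n/(16L)$. If $M>n$, this bound is trivial.

(4) Constant rules and list scheduling.
A ladder of order $\lceil n/3\rceil$ gives the lower bound. For the upper bound, list-schedule $V$ and apply Proposition~\ref{pro:third} with $\delta=1$. No task is eligible on its reference pool at any skip, so Proposition~\ref{pro:realize} supplies the scores.

(5) Probability of an optimum.
Take the rollout of Proposition~\ref{pro:three}, and let $a(v)$ be the first index of the batch of $v$. Give $v$ the score $\sigma_{a(v)}+3g/2$ on its pool, and give the other pairs arbitrarily small weight. Call a decision correct if it dispatches a remaining member of the current batch, or skips when none remains. Correct decisions produce the optimal schedule. We bound the ratio $\rho_k$ of incorrect to correct weight at index $k$, uniformly over correct histories.

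At a dispatch index $k$, the correct weight is at least $\ee^{\sigma_k+3g/2}$. The skip contributes at most $\ee^{-3g/2}$ to $\rho_k$. A task of a later batch has $a(v)\ge k+2$ and contributes at most $\ee^{-g(a(v)-k)}$. At a skip index $k$, an eligible task has $a(v)\ge k+3$ and contributes at most $\ee^{3g/2-g(a(v)-k)}$. Summed over all indices, these bounds total at most
\[
n\Bigl(\ee^{-3g/2}+\frac{\ee^{-2g}+\ee^{-3g/2}}{1-\ee^{-g}}\Bigr)<3.6\,n\,\ee^{-3g/2}.
\]
A decision is correct with probability $1/(1+\rho_k)\ge\ee^{-\rho_k}$, which proves the lower bound.

For the upper bound, place $\lfloor n/5\rfloor$ copies of the five-task trap for $(3,6)$ in series. The optimal schedule is unique. In each copy it requires a skip at a fixed index $k$ while $v$ is eligible, and an unforced dispatch of $v$ at $k+3$. If $v$ has score $u$, the two conditional probabilities have product at most
\[
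\frac1{(1+\ee^{u-\sigma_k})(1+\ee^{\sigma_{k+3}-u})}\le\frac1{(1+\ee^{-3g/2})^2},
\]
by the Cauchy--Schwarz inequality. Multiply over the copies and use $2\ln(1+x)\ge x$ for $0\le x\le1$.

(6) Expected makespan.
Use \eqref{eq:r} with $M=2\lfloor\Gamma\rfloor+2$; the claim is trivial if $M>n$. On at least half of the ladders, $\sigma$ varies by at most $1$. Proposition~\ref{pro:ladder} gives expected makespan at least $Mr/94$. For small $\varepsilon$ this exceeds $rf^\star/100\ge nf^\star/(800(1+\Gamma))$.
\end{proof}

The rule \eqref{eq:rule} is strictly decreasing, so statement (1) contains the greedy guarantee of~\cite{wecan}. Its decrements are below $\gamma/(2n)$ and tend to this value as $\beta/\alpha\to0$. Let $\gamma=cn\ln n$. By statement (5), $P(\sigma)\to0$ for $c<4/3$ and any $\alpha,\beta$, while $P(\sigma)\to1$ for $c>4/3$ and suitable $\alpha,\beta$. Statement (6) applies with $\Gamma=\gamma$. The hard instances in (5) and (6) depend only on $n$ and the bound on $\gamma$, so learning the parameters within that bound does not avoid them.

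\section{Conclusion}
We determined which skip rules remove the generation-induced gap, up to boundary indices, and showed that every non-increasing rule loses a factor proportional to its longest plateau. We also located the decay rate at which sampling can return an optimum with high probability. The constant in the general $O(b)$ bound has not been optimized. We do not know whether the leading constant $1/6$ persists with simultaneous completions, or when $b$ grows no faster than $\log n$.

\begin{thebibliography}{10}
\bibitem{wecan} R.~Zhou, H.~Zou, L.~Zhou, C.~Sun, and Z.~Wen, ``A learning method with gap-aware generation for heterogeneous DAG scheduling,'' arXiv:2603.23249, 2026.
\bibitem{jeon} W.~Jeon \emph{et al.}, ``Neural DAG scheduling via one-shot priority sampling,'' in \emph{Proc. ICLR}, 2023.
\bibitem{sprecher} A.~Sprecher, R.~Kolisch, and A.~Drexl, ``Semi-active, active, and non-delay schedules for the resource-constrained project scheduling problem,'' \emph{Eur. J. Oper. Res.}, vol.~80, pp.~94--102, 1995.
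\bibitem{kolisch} R.~Kolisch, ``Serial and parallel resource-constrained project scheduling methods revisited: Theory and computation,'' \emph{Eur. J. Oper. Res.}, vol.~90, pp.~320--333, 1996.
\bibitem{garey} M.~R. Garey and R.~L. Graham, ``Bounds for multiprocessor scheduling with resource constraints,'' \emph{SIAM J. Comput.}, vol.~4, no.~2, 1975.
\bibitem{perotin} L.~Perotin, H.~Sun, and P.~Raghavan, ``A new algorithm for online scheduling of rigid task graphs with near-optimal competitive ratio,'' in \emph{Proc. SPAA}, 2025.
\bibitem{das} R.~Das and H.~Sun, ``Almost tight approximation hardness and online algorithms for resource scheduling,'' arXiv:2509.01086, 2025.
\bibitem{augustine} J.~Augustine, S.~Banerjee, and S.~Irani, ``Strip packing with precedence constraints and strip packing with release times,'' in \emph{Proc. SPAA}, 2006.
\bibitem{demirci} G.~Demirci, H.~Hoffmann, and D.~H.~K. Kim, ``Approximation algorithms for scheduling with resource and precedence constraints,'' in \emph{Proc. STACS}, 2018.
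\bibitem{jansen} K.~Jansen and F.~Ohnesorge, ``The approximation threshold for moldable precedence scheduling,'' arXiv:2612.48269.
\end{thebibliography}

\appendices
\section{The Leading Constant}
\begin{proposition}[One sixth per decision]\label{pro:sixth}
Let $\sigma$ be non-increasing with $L$ plateaus of length at most $b$. On a tie-free instance, some scores give a \textsc{Greedy} makespan of at most $(b/6+4\lceil\log_2L\rceil+7)f^\star$.
\end{proposition}
\begin{proof}
We use the reference schedule, with $f^\star=1$.

(a) Classes.
For each $v$ choose $\ell\ge1$ with $2^{-\ell}<p_v\le2^{1-\ell}$. Let $z_v$ be the least multiple of $2^{-\ell-1}$ with $z_v\ge s_v$. Then $p_v<2(e_v-z_v)$. Put $v$ in the class $(\ell,z_v)$, of height $2^{1-\ell}$. The classes with a given $\ell$ have total height at most $4$. Those with $\ell>\lceil\log_2L\rceil$ have height at most $1/L$. So any $L$ classes have total height at most $4\lceil\log_2L\rceil+1$.

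(b) Construction.
At the beginning of a plateau of length $B$, let $\varphi$ be the least $e_v$ of an unfinished task. We maintain that all running tasks have $s_v<\varphi$. All unfinished tasks with $s_v<\varphi$ contain $\varphi$ and are running or ready. List scheduling any admissible set therefore starts those in the set before the clock moves.

Let $Z$ consist of the running tasks and the unstarted tasks with $z_v<\varphi$. Let $d$ be the number of decisions needed to list-schedule $Z$, with finished tasks understood to be included. If $d\ge B$, take the first $B$ of these decisions.

Otherwise let $W$ consist of the $\lfloor(B-d)/2\rfloor$ unfinished tasks outside $Z$ with smallest $e_v$, or all of them if there are fewer. List-schedule the admissible set $Z\cup W$. As the instance is tie-free, this takes exactly $d+2|W|$ decisions. If tasks remain, at most one decision of the plateau is left. Use it for a forced dispatch of an unfinished task with smallest $e_v$, called the filler. The invariant is preserved in both cases.

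A task eligible at a skip can be dispatched in the same plateau only as the filler, whose dispatch is forced and last. Hence Proposition~\ref{pro:realize} applies.

(c) Makespan.
Consider the tasks dispatched as members of some $Z$. Those of a class $(\ell,z)$ all start at the instant when the first plateau with $\varphi>z$ begins. This remains true if their dispatches fill several plateaus, because no skip intervenes. Charge each plateau the tallest class that first satisfies $z<\varphi$ there. By (a), these tasks cover at most $4\lceil\log_2L\rceil+1$ units of time.

Now fix a plateau. Let $\varphi'$ be the next value of $\varphi$, or $1$ if all tasks finish, and put $\delta=\varphi'-\varphi$. The filler and all tasks of $W$ have $z_v\ge\varphi$ and $e_v\le\varphi'$, so their lengths are at most $2\delta$. The filler thus covers at most $2\delta$. The tasks of $W$ with $s_v<\varphi$ start together and cover at most $2\delta$.

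Once these tasks of $W$ and all of $Z$ have finished, the remaining tasks of $W$ have reference intervals in $[\varphi,\varphi']$. By Proposition~\ref{pro:third} they finish within $(b/2+5)\delta/3$. The plateau therefore adds at most $(b/6+17/3)\delta$ to the time covered. Some task is running at every instant before the makespan, and the values of $\delta$ sum to at most $1$. The bound follows.
\end{proof}

\end{document}
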